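# Characteristic Sets of Tower Size for the Unions of Tree Patterns Matched at Any Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree pattern is a first-order term. Ng and Shinohara gave explicit size bounds for characteristic sets of unions of tree patterns that are matched at the root. We determine what becomes of such bounds when a pattern may be matched at any node. Fix a finite ranked alphabet with a constant and a function of arity at least 2, and let $\exp_k$ denote the $k$-fold exponential. The language of a pattern of size at most $n$ still has a characteristic set within the unions of $k$ patterns. However, for a constant $c$ and all $n,k\ge c$, the number of elements and the element size that this set needs in the worst case both lie between $\exp_{k-c}(n)$ and $\exp_{k+3}(n)$. The lower bound uses no repeated variables. It also separates two notions of minimality for this class. For one fixed target, given all its trees of size up to $\ell$, every hypothesis that is both most fitting at size $\ell$ and minimal with respect to inclusion is correct once $\ell$ exceeds a bound linear in $k$. A hypothesis that is only minimal with respect to inclusion can still be wrong when $\ell$ is a tower of height $k-O(1)$.

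## 1 Introduction

A *characteristic set* [2] of a language $L$ within a class is a finite subset of $L$ such that every member of the class that includes it also includes $L$. Once such a set has appeared among the examples, every hypothesis that is minimal with respect to inclusion is correct. For bounded unions of pattern languages, general results [16, 14, 9] show that characteristic sets exist, but do not say how large they are.

Ng and Shinohara [12] studied their size for the unions of up to $k$ tree pattern languages. When $k$ is less than the alphabet size, the setting of [3], they give elements of size linear in the pattern. For arbitrary $k$ they give bounds within the class of patterns that meet a given sample. They use these bounds to relate minimality with respect to inclusion to a second notion, from [11]: a hypothesis is *most fitting* if it has the fewest elements up to a given size. They motivate the study by XML documents and by the inference of logic programs.

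We ask how far such size bounds can be carried in those directions. In [12] a pattern has to match a whole tree. In a document, a pattern is usually sought at any node. We therefore consider the language $U(p)$ of all trees that have an instance of $p$ as a subtree. As a logic program, a union of $k$ such languages consists of $k$ unit clauses and the fixed clauses $P(f(x_1,\dots,x_m))\leftarrow P(x_i)$. Each tree still belongs to only finitely many languages $U(p)$, so the general existence results apply unchanged. For every alphabet with a function of arity at least 2, we show the following.

1. Within the unions of $k$ such languages, the worst-case size of a characteristic set is a tower of exponentials of height $k\pm O(1)$ (Theorem 9). This holds for the number of elements and for their size. The lower bound needs no repeated variables, and only one of the recursive clauses.
2. Most fitting hypotheses can avoid this cost. Fix a target pattern without repeated variables, and let the sample consist of all trees of its language up to the counting size. Then a size linear in $k$ makes every hypothesis that is minimal in both senses correct. Minimality with respect to inclusion alone may need a tower (Theorem 12).

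So no elementary bound on characteristic sets survives this extension of [12]. The lower bound concerns the whole class of unions. Within the patterns that meet a given sample, we obtain a bound that is doubly exponential in a polynomial of $k$ and the size of the examples (Corollary 1).

In term rewriting, the inclusion of $U(p)$ in a finite union of such languages is called *ground reducibility*. It is decidable [13, 8], and Comon and Jacquemard proved it EXPTIME-complete [6]. There the union is given, and bounds depend on its size. A characteristic set has to work against all unions of $k$ patterns, whatever their sizes. The closest result we know that depends only on the number of patterns is for words. If $k$ forbidden words over two letters define a single periodic word, then its period is at most the $k$-th Fibonacci number [5]. Forbidden words with don't-care symbols, which our construction encodes, are studied in [4].

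Our lower bound combines nested counters, in the manner of Stockmeyer [15], with a padding that lets one pattern do the work of several. Miklau and Suciu [10] use a related padding for XPath containment. The new point is that each further exponential costs exactly one pattern. For the upper bound we take from [6] the distinction between close and remote equalities. A height bound exponential in the total size of the patterns would give only a tower of height about $2k$. We give a counting argument whose bound is exponential in a polynomial of their number and height.

Section 2 contains the definitions. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 compares the two notions of minimality. The proofs do not depend on the results cited above.

## 2 Preliminaries

We mostly keep the notation of [12]. The cardinality of a set $S$ is $card(S)$, and $\subset$ denotes proper inclusion. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

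The alphabet $\Sigma$ is a finite set of functions, each with an arity, and contains a constant $a$. Its largest arity is $\alpha$. **Except in Proposition 5, we assume $\alpha\ge2$.** The constants $c,c_0,c_1,\dots$ depend only on $\Sigma$.

### 2.1 Tree patterns

A *tree pattern* is a term built from $\Sigma$ and variables. It is *linear* if no variable occurs twice. It is *ground*, or simply a *tree*, if no variable occurs. We write $\|p\|$ for the number of nodes of $p$ and $|p|$ for its height, so that $\|p\|\le(\alpha+1)^{|p|}$.

Nodes are identified with their *positions*. The root is the empty string $\epsilon$, and the $i$-th child of $v$ is $vi$. We write $u\le v$ if $u$ is a prefix of $v$, and $u<v$ if it is a proper prefix. We write $u\parallel v$ if neither is a prefix of the other. A *function position* of $p$ is a position that does not carry a variable. The subtree of $t$ at $v$ is $t/v$, and $t[v\leftarrow t']$ is the result of replacing it with $t'$.

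### 2.2 Languages of the tree patterns

Let $L(p)$ be the set of ground instances of $p$, and let
$$U(p)=\{t\mid t\text{ is a tree and }t/v\in L(p)\text{ for some }v\}.$$
For a set $Q$ of patterns, $L(Q)$ and $U(Q)$ are the corresponding unions. Let $\mathcal U^k=\{U(Q)\mid card(Q)\le k\}$. For a language $L$, let $L_{\le\ell}$ be the set of its elements of size at most $\ell$.

Two facts will be used often. If $t\notin U(Q)$, then no subtree of $t$ is in $U(Q)$. If $t\in U(q)$, then $\|q\|\le\|t\|$ and $|q|\le|t|$.

**Definition 1 (Characteristic sets [2])** *A finite set $S\subseteq L$ is a characteristic set of $L$ within $\mathcal U^k$ if every $L'\in\mathcal U^k$ with $S\subseteq L'$ satisfies $L\subseteq L'$.*

**Definition 2** *$\chi(n,k)$ is the least $\ell$ such that each $U(p)$ with $\|p\|\le n$ has a characteristic set within $\mathcal U^k$ whose elements have size at most $\ell$. Similarly, $\gamma(n,k)$ is the least $m$ such that each of these languages has a characteristic set within $\mathcal U^k$ of at most $m$ elements.*

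### 2.3 The MINL and FC notions of minimality

The following definition adapts those of [12] to $\mathcal U^k$.

**Definition 3** *Let $S$ be a finite non-empty set of trees. A $k$-cover of $S$ is a set $P$ of at most $k$ patterns with $S\subseteq U(P)$.*

*(1) $\mathcal{MINL}(S,k)$ is the set of $k$-covers $P$ of $S$ such that no $k$-cover $P'$ of $S$ has $U(P')\subset U(P)$.*

*(2) Among the $k$-covers $P$ of $S$ with $U(q)\cap S\ne\emptyset$ for all $q\in P$, those that minimize $card(U(P)_{\le\ell})$ form the set $\mathcal{FC}(S,k,\ell)$.*

## 3 Existence of characteristic sets within $\mathcal U^k$

We first look for a tree of small height in $U(p)-U(Q)$. A pattern of height $h$ may have exponentially many nodes, but one or two of them suffice to explain why it fails to match.

**Definition 4 (Tests)** *A symbol test is a pair $(u,g)$ with $g\in\Sigma$. A tree passes it if $g$ occurs at position $u$. A difference test is an unordered pair $\{u,u'\}$ with $u\parallel u'$. A tree $t$ passes it if $u$ and $u'$ are positions of $t$ and $t/u\ne t/u'$. The reach of a test is the greatest length of its positions.*

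**Lemma 1** *If a tree $t$ is not in $L(q)$, then there is a test, using only positions of $q$, that is passed by $t$ and by no element of $L(q)$.*

*Proof.* Suppose that some function of $q$ does not occur at the same position in $t$, and take a shortest such position $u$. The symbols of $q$ and $t$ agree at the proper prefixes of $u$, so $u$ is a position of $t$. Take $(u,g)$, where $g$ is the symbol of $t$ at $u$.

Otherwise every position of $q$ is a position of $t$. Since $t\notin L(q)$, some variable occurs in $q$ at two positions $u,u'$ with $t/u\neq t/u'$. Take $\{u,u'\}$. ∎

In the next lemma the root of $t$ may carry an extra symbol $\#$ of any arity. A *cut* of $t$ at $v$ is a tree $t[v\leftarrow t/v']$ with $\epsilon<v<v'$. Suppose that each node $w$ of $t$ has a set $T(w)$ of tests that $t/w$ passes. A cut $t'$ at $v$ is *safe* if $t'/w$ passes all of $T(w)$ for every $w<v$.

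**Lemma 2** *Let $\kappa,d\ge1$. Suppose that each $T(w)$ has at most $\kappa$ tests, each of reach at most $d$. If $t$ has no safe cut, then $|t|\le2^{c_1\kappa^2d^2}$.*

*Proof.* We prefix the positions of each test in $T(w)$ with $w$. It then becomes a test on $t$, and we call $w$ its *origin*. Fix a path from the root of length $H=|t|$. Put $m=\kappa d$ and $A=(\alpha+1)^d$. There are at most $A$ strings of length up to $d$ over $\{1,\dots,\alpha\}$.

Let $v\ne\epsilon$ be on the path. At most $m$ tests have an origin $w<v$ and a position that extends $v$. The *type* of $v$ is the set of the following records, taken from these tests:

- $(u,g)$ for each test $(vu,g)$;
- $\{u,u'\}$ for each test $\{vu,vu'\}$;
- $u$ for each test $\{vu,\pi\}$ with $u\ne\epsilon$ and $\pi\parallel v$. We call such a test *close* at $v$.

The number of types is at most $M=((card(\Sigma)+3)A^2)^m$. Say that $v'$ is *compatible with* $v$ if they have the same type and $t/v'u\ne t/\pi$ for every test $\{vu,\pi\}$ that is close at $v$.

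*Claim A. Let $\epsilon<v<v'$ be on the path, with $v'$ compatible with $v$. Then there is a test $\{\pi,\pi'\}$ whose origin is a proper prefix of $v$, such that $\pi\le v$ and*
$$t[v\leftarrow t/v']=t[\pi\leftarrow t/\pi'].$$

The cut $t'=t[v\leftarrow t/v']$ is not safe, so it fails a test whose origin is a proper prefix of $v$. A symbol test at a position that does not extend $v$ is unaffected by the cut. So is a difference test with both positions incomparable with $v$. Tests with records of the first two kinds are passed because the types agree. Close tests are passed by compatibility.

Hence the failed test is $\{\pi,\pi'\}$ with $\pi\le v$, and then $\pi'\parallel v$. Both positions exist in $t'$, so $t'/\pi=t'/\pi'=t/\pi'$. Outside the subtree at $\pi$, the trees $t$ and $t'$ agree. This proves Claim A.

*Claim B. Let $K=M(4m)^m$. Every non-empty set $V$ of non-root nodes on the path has a subset $V'$ with $card(V')\ge card(V)/K$ such that, for each $v\in V'$, at most a quarter of $V'$ is not compatible with $v$.*

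The argument is that of the sunflower lemma [7]. First keep only the nodes of the most frequent type. Each record $u$ of the third kind defines a map $v\mapsto t/vu$. Suppose that one of these maps is not constant on the current set, but takes some value on more than a $1/(4m)$ fraction of it. Then keep only that fraction. This makes the map constant, so it can happen at most $m$ times. Let $V'$ be the final set.

Let $\{vu,\pi\}$ be close at $v\in V'$. If the map of $u$ is constant on $V'$, then no $v'\in V'$ has $t/v'u=t/\pi$, because $t/vu\neq t/\pi$. Otherwise at most a $1/(4m)$ fraction of $V'$ has this property. Summing over the at most $m$ close tests proves Claim B.

Put $Z=4\kappa dAK^2$. We show that $H\le8\kappa Z^2$, which suffices since $\log Z=O(m(d+\log m))=O(\kappa^2d^2)$. We may assume $H\ge4Z$.

*Step 1: many distinct subtrees hang from the path.* Apply Claim B to all non-root nodes on the path. We get a set of $N\ge H/K\ge16\kappa$ nodes. Let $v_0$ be the one nearest to the root. At least $3N/4-1\ge N/2$ of the others are compatible with $v_0$. The corresponding cuts at $v_0$ have different sizes, so Claim A gives at least $N/2$ different tests.

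These tests have at least $N/(2\kappa)-1\ge N/(4\kappa)$ non-root origins. Keep one test $\{\pi_w,\pi'_w\}$ for each such origin $w$. Here $\pi_w\le v_0$, and $t/\pi'_w$ is the subtree at $\pi_w$ of some cut at $v_0$. By the pigeonhole principle there are a string $u$ and a set $W$ of at least $N/(4\kappa dA)$ of these origins, with depths congruent modulo $d$, such that $\pi'_w=wu$ for all $w\in W$.

Let $w<w'$ be in $W$. Their depths differ by at least $d$, so $\pi_w\le w'<w'u$. Also $w'u\parallel v_0$, so a cut at $v_0$ leaves the subtree at $w'u$ unchanged. Hence $t/w'u$ is a proper subtree of $t/wu$. In particular, the trees $t/wu$ for $w\in W$ are pairwise distinct.

*Step 2: there are quadratically many distinct cuts.* Apply Claim B to $W$. We get a set $W'$ of $R\ge H/Z\ge4$ nodes. The number of pairs $w<w'$ in $W'$ with $w'$ compatible with $w$ is at least
$$R(R-1)/2-R^2/4\ge R^2/8.$$

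Different pairs $(w_1,w_1')$ and $(w_2,w_2')$ give different cuts. If $w_1=w_2$, the sizes differ. If $w_1<w_2$, then at position $w_1u$ the first cut has the subtree $t/w_1'u$. The second has $t/w_1u$ there, since $w_1u\parallel\pi_{w_1}$ and $\pi_{w_1}\le w_2$. These subtrees differ by Step 1.

By Claim A, each of these cuts equals $t[\pi\leftarrow t/\pi']$ for one of at most $\kappa H$ tests. A test determines this tree, because only one of its two positions can lie on the path. Thus $(H/Z)^2/8\le\kappa H$, as required. ∎

**Lemma 3** *Let $k\geq1$, and let $Q$ consist of at most $k$ patterns of height at most $h$. If $U(p)\not\subseteq U(Q)$, then $L(p)-U(Q)$ contains a tree of height at most*
$$2^{c_2\,(k\|p\|(h+\|p\|))^2}.$$

*Proof.* The set $L(p)-U(Q)$ is non-empty, and the case of a ground $p$ is trivial. Let $x_1,\dots,x_n$ be the variables of $p$. Represent a ground instance $p\theta$ by the tree $\#(x_1\theta,\dots,x_n\theta)$. Choose $s=p\theta\notin U(Q)$ whose representation $t$ has least size.

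For $w\ne\epsilon$, let $T(w)$ contain the test of Lemma 1 for $t/w$ and each $q\in Q$.

To define $T(\epsilon)$, take a function position $w$ of $p$ and a pattern $q\in Q$. Apply Lemma 1 to $s/w$ and $q$, and prefix the positions with $w$. This gives a test of reach at most $|p|+h$ that $s$ passes and that excludes a match of $q$ at $w$. We convert it into at most two tests on $t$.

1. Suppose that the test is $\{u,u'\}$, that one of $u,u'$ is a function position of $p$, and that $s$ has the same symbol at both. Replace it with a test $\{ui,u'i\}$ that $s$ passes. Repeat while this is possible, which is at most $|p|$ times.
2. If the test is now $\{u,u'\}$ and $s$ has different symbols at $u$ and $u'$, replace it with the two symbol tests that record them.
3. Drop any symbol test at a function position of $p$, since all instances of $p$ pass it.
4. Each remaining position is $u_0u_1$, where some $x_i$ occurs at $u_0$ in $p$. Replace it with the position $iu_1$ of $t$. If the two positions of a difference test become comparable, they are still distinct. In that case use the symbol test that $t$ passes at the longer one. This suffices, because a tree differs from its proper subtrees.

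The tree $t$ passes the resulting tests. Any instance of $p$ whose representation passes them also passes the original test. Let $T(\epsilon)$ collect these tests for all $w$ and $q$.

Suppose that $t$ has a safe cut $t'$ at $v$, and let $s'$ be the instance that $t'$ represents. By $T(\epsilon)$, no pattern of $Q$ matches $s'$ at a function position of $p$. Every other subtree of $s'$ is $t'/w$ for some $w\ne\epsilon$. If $w<v$, this subtree passes $T(w)$. Otherwise it is a subtree of $s$. So $s'\notin U(Q)$, contrary to the choice of $t$.

Lemma 2 therefore applies with $\kappa=2k\|p\|$ and $d=h+2\|p\|$. The bound follows from $|s|\le|p|+|t|$. ∎

**Theorem 4** *For every pattern $p$ and every $k\ge1$, $U(p)$ has a characteristic set within $\mathcal U^k$ whose elements have size at most $\exp_{k+1}((\|p\|+c_3)^8)$.*

*Proof.* Take an integer $c_3\ge\max(4c_2,8,\alpha)$. Let $h_0=\|p\|+c_3$ and $h_{j+1}=2^{h_j^7}$. Let $S$ be the set of trees in $L(p)$ of height at most $h_k$. Suppose that $S\subseteq U(Q)$ and $U(p)\not\subseteq U(Q)$. We show that $card(Q)>k$.

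Start with $Q_0=\emptyset$. Let $j\le k$, and suppose that $Q_j\subseteq Q$ has $j$ patterns, all of height at most $h_{j-1}$ if $j\geq1$. Then $L(p)-U(Q_j)$ contains a tree $t_j$ of height at most $h_j$. For $j=0$, replace every variable of $p$ with $a$. For $j\ge1$, use Lemma 3 together with $j,\|p\|\le h_{j-1}$ and $4c_2h_{j-1}^6\le h_{j-1}^7$.

Since $t_j\in S$, some $q\in Q-Q_j$ has $t_j\in U(q)$, and so $|q|\le h_j$. Put $Q_{j+1}=Q_j\cup\{q\}$. In the end we have $k+1$ patterns of $Q$.

Thus $S$ is a characteristic set. From $h_{j+1}^8\le2^{h_j^8}$ we get $h_k^8\le\exp_k(h_0^8)$. The elements of $S$ have size at most $(\alpha+1)^{h_k}\le2^{h_k^8}$. ∎

A characteristic set of a union $U(P)$ is obtained by joining those of its members. Lemma 3 also gives a counterpart of the main theorem of [12].

**Corollary 1** *There is a constant $c$ with the following property. If the elements of a finite non-empty set $S$ have size at most $s$, and $\ell\ge\exp_2(ck^2s^4)$, then $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$.*

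*Proof.* Let $P\in\mathcal{FC}(S,k,\ell)$, and suppose that $U(P')\subset U(P)$ for a $k$-cover $P'$. Remove from $P'$ the patterns whose languages miss $S$. All patterns of $P$ and $P'$ now have size at most $s$. By Lemma 3, $U(P)-U(P')$ has an element of size at most $\ell$. Then $P'$ has fewer elements up to size $\ell$ than $P$, a contradiction. ∎

Without a function of arity at least 2 there is no tower.

**Proposition 5** *If $\alpha\le1$, then $\chi(n,k)\le2^kn$.*

*Proof.* Trees are now words, and $t\in U(q)$ means that $q$, with its variable deleted if it has one, is a factor of $t$. The case of a ground $p$ is trivial, so let $p=ux$. Let $t=uwb$ be a shortest element of $L(p)-U(Q)$, where $b$ is a constant.

To each prefix $uw'$ of $uw$, assign its longest suffix that is empty or is a proper prefix of a forbidden factor. There are at most $1+\sum_{q\in Q}\|q\|$ possible values. If two prefixes had the same value, deleting the letters between their ends would create no forbidden factor. Hence $\|t\|\le\|p\|+\sum_{q\in Q}\|q\|$.

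Now repeat the proof of Theorem 4 with sizes in place of heights. It gives $\|t_j\|\le2^j\|p\|$. ∎

## 4 Characteristic sets of tower size

The proof of Theorem 4 suggests what a bad union must look like. The first $j$ patterns should force every uncovered instance of $p$ to be large. This makes room for one large pattern, which should force the instances to be exponentially larger again. We first show that a single pattern can impose any fixed number of conditions on a word.

### 4.1 Encoding several masks in one pattern

Fix $B\ge1$. A *letter* is an element of $\{0,1\}^B$, and a *partial letter* is an element of $\{0,1,\diamond\}^B$. A letter *agrees* with a partial letter if they are equal wherever the latter is not $\diamond$.

A *mask of span $D$* is a sequence $\mu_0\cdots\mu_D$ of partial letters. It *occurs at $i$* in a word $\omega=\omega_0\cdots\omega_N$ if $0\le i\le N-D$ and $\omega_{i+e}$ agrees with $\mu_e$ for every $e$. A word *avoids* a set of masks if none of them occurs in it. In this section $N$ always denotes the last index of $\omega$.

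**Lemma 6** *Fix $r\ge2$ and a regular language $\mathcal K$ of non-empty words over $\{0,1\}^B$. There are a finite set $Q_0$ of linear patterns and, for each $\omega\in\mathcal K$, a tree $t_\omega$ with $\|t_\omega\|>N$, such that the following hold.*

*(1) For each $D\ge1$ there is a linear pattern $p_D$ of size $O(D)$ with*
$$L(p_D)-U(Q_0)=\{t_\omega\mid\omega\in\mathcal K,\ N\ge D\}.$$

*(2) For each non-empty set $F$ of at most $r$ masks of equal span there is a linear pattern $q_F$ such that, for all $\omega\in\mathcal K$, we have $t_\omega\notin U(q_F)$ if and only if $\omega$ avoids $F$.*

*Proof.* Let $f$ have arity at least 2. We use the list notation
$$[t_1,\dots,t_m\mid t]=f(t_1,f(t_2,\dots f(t_m,t)\dots)),$$
where any further arguments of $f$ are $a$. We write $[t_1,\dots,t_m]$ when $t=a$. The bits 0 and 1 are represented by $a$ and $[a]$.

Let $*$ be a new letter, and let
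$$\mathrm{pad}(\omega)=*^{r-1}\omega_0*^{r-1}\omega_1\cdots*^{r-1}\omega_N*^{r-1}.$$
This word has length $(N+2)r-1$. Counting from 0, the letter $\omega_i$ has index $ir+r-1$. Fix a complete deterministic finite automaton for $\mathrm{pad}(\mathcal K)$. The *code* $\hat\tau$ of a transition $\tau$, from state $z$ on letter $\lambda$, is the list of the following bits:

- for each $i\le B$ and $\beta\in\{0,1\}$, a bit that is 1 exactly when $\lambda=*$ or the $i$-th coordinate of $\lambda$ is $\beta$;
- for each state, a bit that is 1 exactly when that state is $z$;
- a final bit 1.

Different transitions have different codes, and all codes have the same height $\eta$. Let $t_\omega$ be the list of the codes of the run on $\mathrm{pad}(\omega)$. A pattern of height greater than $\eta$ can match $t_\omega$ only at a tail of this list, where the whole list counts as a tail.

(1) Call a tree *permitted after $\tau$* in two cases. Either it is $[\hat\tau'\mid t]$, where $t$ is arbitrary and $\tau'$ starts in the state where $\tau$ ends, or it is $a$ and $\tau$ ends in an accepting state. This property depends only on the symbols at depth at most $\eta+1$. Hence the trees that are not permitted after $\tau$ form a finite union of languages $L(q)$ with $q$ linear. Let $Q_0$ consist of the patterns $[\hat\tau\mid q]$, for all $\tau$ and all these $q$.

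These patterns have height greater than $\eta$, so $t_\omega\notin U(Q_0)$. Conversely, if $[\hat\tau\mid t]\notin U(Q_0)$, then $t$ is permitted after $\tau$. By induction, $[\hat\tau\mid t]$ then lists a path of the automaton that ends in an accepting state. So we may take
$$p_D=[\hat\tau_0,x_1,\dots,x_{m-1}\mid x_m],$$
where $\tau_0$ is the transition from the initial state on $*$, and $m=(D+2)r-1$.

(2) Write $F=\{\mu^0,\dots,\mu^{r-1}\}$, repeating masks if necessary, and let $D$ be their span. For a partial letter $\nu$, let $\hat\nu$ be a list of the same length as the codes. It has the bit 1 in its last entry, and in each entry $(i,\beta)$ for which the $i$-th coordinate of $\nu$ is $\beta$. Its other entries are fresh variables. Then $\hat\nu$ has height $\eta$. It matches a code exactly when the letter of that code is $*$ or agrees with $\nu$.

Let $q_F$ be the list with a variable tail and $(D+1)r$ entries, in which entry $er+\rho$ is $\widehat{\mu^\rho_e}$, for $0\le e\le D$ and $0\le\rho<r$. All variables are taken distinct. Since $|q_F|>\eta$, it can match only at a tail of $t_\omega$.

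The tails that are long enough start at the indices $ir+r-1-\rho$, with $0\le i\le N-D$ and $0\le\rho<r$. At such a tail, entry $er+\rho$ of $q_F$ faces $\omega_{i+e}$, and all entries that belong to the other masks face $*$. So $q_F$ matches there exactly when $\mu^\rho$ occurs at $i$. ∎

### 4.2 A hierarchy of counters

We describe a binary counter by a recurrence. Let $\Gamma=\{0,1\}^3\cup\{\circ,\bullet,\top\}$. A triple $(d,c,e)$ holds a digit, an outgoing carry and an end-of-row mark. We define $\varphi:\Gamma^2\to\Gamma$ as follows.

If either argument is $\top$, the value is $\top$. Otherwise read $\circ$ as $(0,0,0)$ and $\bullet$ as $(0,0,1)$. For arguments $(d,c,e)$ and $(d',c',e')$, write
$$d+\max(c',e')=d''+2c''\qquad\text{with }d'',c''\in\{0,1\}.$$
The value is $\top$ if $c''=e=1$, and is $(d'',c'',e)$ otherwise.

The *counter of width $n$* is the sequence given by
$$y_0\cdots y_{n-1}=\circ^{n-1}\bullet,\qquad y_{u+n}=\varphi(y_u,y_{u+n-1}).$$
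Divide it into rows of length $n$, numbered from 0. Each row adds one to the row before it, so row $\rho<2^n$ holds $\rho$ in binary, least significant digit first. The overflow comes at the end of row $2^n$. Thus $y_u=\top$ exactly when $u\ge n2^n+n-1$. The symbols $\circ$ and $\bullet$ occur only in row 0.

We now take $B=9$. The letter $\omega_i$ consists of five bits $\mathit{first}(i)$, $\mathit{last}(i)$, $\mathit{odd}(i)$, $b(i)$, $\mathit{free}(i)$, and a four-bit field $y(i)$ that holds an element of $\Gamma$. Let $\mathcal K$ be the regular language of such words in which

- $N$ is even and $\mathit{odd}(i)=i\bmod2$;
- $\mathit{first}(i)=1$ exactly for $i=0$, and $\mathit{last}(i)=1$ exactly for $i=N$.

Let $n\ge8$. For $j\ge0$ put
$$n_j=\exp_j(n),\qquad\delta_j=2^{j+1},\qquad D_j=2\delta_jn_j.$$
Level $j$ will run the counter of width $n_j$ on the positions $2^j+u\delta_j$, for $u\ge0$. Different levels use disjoint positions. Level $j$ finds its positions by reading the $b$ bits of the lower levels, through the condition
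$$G_j(i):\qquad \mathit{odd}(i)=0\quad\text{and}\quad b(i+2^e)=0\ \text{ for all }0\le e<j.$$

Given $j$ and $i$, write $b[u]$ and $y[u]$ for the fields at position $i+2^j+u\delta_j$. The *rules of level $j$* require the following at every $i$ with $0\le i\le N-D_j$ that satisfies $G_j(i)$.

- (R1) $b[1]\ne b[0]$.
- (R2) $y[n_j]=\varphi(y[0],y[n_j-1])$.
- (R3) If $y[1]\in\{\circ,\bullet\}$, then $y[0]=\circ$.
- (R4) If $\mathit{first}(i)=1$, then $b[0]=0$ and $y[n_j-1]=\bullet$.
- (R5) If $\mathit{last}(i+D_j)=1$, then $b[0]=0$ and $y[0]=\top$.

These conditions read 20 bits at fixed offsets between $0$ and $D_j$ from $i$, and $G_j$ reads none of those bits. For each setting of the 20 bits that violates a rule, form the mask of span $D_j$ that specifies this setting together with $G_j$. Let $F_j$ be the set of these masks. Then $card(F_j)\le2^{20}$, independently of $j$ and $n$. A word in $\mathcal K$ obeys the rules of level $j$ exactly when it avoids $F_j$.

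**Lemma 7** *For $m\ge0$, let $\mathcal K_m$ be the set of words in $\mathcal K$ that have $N\ge2D_0$ and avoid $F_0,\dots,F_{m-1}$. Then $\mathcal K_m$ is non-empty, it is closed under changing the free bits, and each of its words has $N\ge2D_m$.*

*Proof.* Let $\omega\in\mathcal K_m$. We prove the following by induction on $j\le m$:

- (i) $N\ge2D_j$;
- (ii) $\delta_j$ divides $N$;
- (iii) for $0\le i\le N-D_j$, the condition $G_j(i)$ holds exactly when $\delta_j$ divides $i$.

For $j=0$ these hold by definition. Assume them for some $j<m$, and write $N-D_j=E\delta_j$. By (i), $E\ge2n_j$. Let $b_u$ and $y_u$ be the fields at position $2^j+u\delta_j$. By (iii), the rules apply at $i=u\delta_j$ for $0\le u\le E$.

By (R4) and (R1), $b_u=u\bmod2$ for $u\le E$. By (R4), $y_{n_j-1}=\bullet$. Since $E\ge n_j$, we can apply (R3) at $u=n_j-2,\dots,0$, which gives $y_u=\circ$ for these $u$. By (R2), $y_0,\dots,y_E$ is therefore an initial part of the counter of width $n_j$. By (R5), $E$ is even and $y_E=\top$. Hence $E\ge n_j2^{n_j}$, and
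$$N\ge\delta_jn_j2^{n_j}\ge8\delta_jn_{j+1}=2D_{j+1}.$$
This is (i) for $j+1$. Statement (ii) follows from $N=(E+2n_j)\delta_j$ with $E$ even. For (iii), let $i\le N-D_{j+1}$. Then $G_{j+1}(i)$ says that $i=u\delta_j$ and $b_u=0$, that is, that $\delta_{j+1}$ divides $i$.

To construct a word in $\mathcal K_m$, take a multiple $N\ge2D_0$ of $2^{m+1}$ so large that
$$(N-D_j)/\delta_j\ge n_j(2^{n_j}+1)\qquad\text{for all }j<m.$$
Each position $i\ge1$ is uniquely of the form $2^j+u\delta_j$. Let $b(i)=u\bmod2$, and let $y(i)$ be term $u$ of the counter of width $n_j$. Set the fields $\mathit{first}$, $\mathit{last}$ and $\mathit{odd}$ as $\mathcal K$ requires, and the remaining fields arbitrarily.

Then (iii) holds as above, and (R1)–(R4) hold by construction. Rule (R5) holds because $(N-D_j)/\delta_j$ is even and lies beyond the overflow. Finally, neither $\mathcal K$ nor any rule reads a free bit. ∎

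### 4.3 The lower bound

**Theorem 8** *There is a constant $c_4$ such that, for each $n\ge8$, some linear pattern $p$ of size $O(n)$ has the following property for all $k\ge c_4$. Every characteristic set of $U(p)$ within $\mathcal U^k$ contains more than $\exp_{k-c_4}(n)$ trees of size greater than $\exp_{k-c_4}(n)$. This remains true if only unions of linear patterns are allowed.*

*Proof.* Apply Lemma 6 to $\mathcal K$ with $r=2^{20}$. The set $Q_0$ does not depend on $n$. Let $c_0=card(Q_0)$ and $c_4=c_0+2$. Let $p=p_{2D_0}$, which has size $O(n)$ since $2D_0=8n$. Given $k\ge c_4$, put $m=k-c_0-1\ge1$ and
$$Q=Q_0\cup\{q_{F_0},\dots,q_{F_{m-1}}\}.$$
Then $card(Q)\le k-1$, and $L(p)-U(Q)=\{t_\omega\mid\omega\in\mathcal K_m\}$.

Let $S$ be a characteristic set of $U(p)$, and let $S'=S-U(Q)$. Each tree in $S'$ has a subtree $t_\omega$ with $\omega\in\mathcal K_m$. Choose one such word for each tree. By Lemma 7 these words have $N>n_m$, so every tree in $S'$ has size greater than $n_m$.

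Suppose that $card(S')\le n_{m-1}$. At any one position, the free bits of the chosen words form one of at most $2^{n_{m-1}}=n_m$ vectors. So there are $0\le i<i'\le n_m$ such that $\mathit{free}(i)=\mathit{free}(i')$ in every chosen word.

Let $D=i'-i$. Let $F$ consist of the two masks of span $D$ that specify equal free bits at their two ends, and nothing else. No chosen word avoids $F$, so $S\subseteq U(Q\cup\{q_F\})$.

On the other hand, by Lemma 7 some $\omega\in\mathcal K_m$ has $\mathit{free}(e)=\lfloor e/D\rfloor\bmod2$ at every position $e$. This word avoids $F$. Hence $t_\omega\in U(p)-U(Q\cup\{q_F\})$, and $S$ is not a characteristic set. We conclude that $card(S')>n_{m-1}=\exp_{k-c_4}(n)$. ∎

The matches that this proof relies on all occur at tails of lists, and the uncovered trees it constructs have no match at any node. So Theorem 8 also holds, with the same proof, for logic programs that consist of at most $k$ unit clauses and the single recursive clause $P(f(x_1,x_2,\dots))\leftarrow P(x_2)$.

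Combining the two bounds, we arrive at the main theorem.

**Theorem 9** *Suppose that $\Sigma$ contains a function of arity at least 2. There is a constant $c$ such that, for all $n,k\ge c$,*
$$\exp_{k-c}(n)\le\chi(n,k)\le\exp_{k+2}(n)\qquad\text{and}\qquad\exp_{k-c}(n)\le\gamma(n,k)\le\exp_{k+3}(n).$$

*Proof.* For large $n$ we have $(n+c_3)^8+card(\Sigma)\le2^n$. There are at most $(card(\Sigma)+1)^\ell$ trees of size up to $\ell$. Both upper bounds now follow from Theorem 4.

For the lower bounds, apply Theorem 8 with $\lceil\log_2n\rceil$ in place of $n$. For large $n$ its pattern has size at most $n$, and $\exp_{k-c_4}(\lceil\log_2n\rceil)\ge\exp_{k-c_4-1}(n)$. ∎

## 5 Separating the MINL and FC notions of minimality

The unions in Section 4 cover the small trees of $U(p)$ at the price of covering other trees as well. Comparison by inclusion does not penalize this, but counting does. We show that a union that stays inside $U(p)$ behaves much better.

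**Lemma 10** *Let $t\notin L(q)$ and $b\ge1$. There are at most $4b$ nodes $v$ of $t$ such that $t[v\leftarrow s]\in L(q)$ for some tree $s$ with $\|s\|\le b$.*

*Proof.* Fix the test given by Lemma 1, and let $t'=t[v\leftarrow s]\in L(q)$. The positions of the test exist in $t'$, and $t'$ fails the test. If the test is $(u,g)$, it follows that $v\le u$.

Suppose that the test is $\{u,u'\}$. Fix a string $\rho$, independent of $v$, such that $t$ has different symbols at $u\rho$ and $u'\rho$. Since $t'/u=t'/u'$, the node $v$ is a prefix of one of these positions, say $v\le u\rho$. If $v\not\le u$, then $u<v$. In that case $t'/u=t'/u'=t/u'$, so $u\rho$ is a position of $t'$.

In every case, one of at most four fixed positions is a position of $t'$ that extends $v$. As $|s|<b$, the node $v$ is among the $b$ longest prefixes of that position. ∎

For comparison, this lemma confirms that matching at the root produces no tower, for any $k$. Represent the instances of $p$ as in Lemma 3. By unification, those that lie in $L(q)$, if there are any, are represented by the instances of a single pattern. Take a smallest representation of a tree in $L(p)-L(Q)$, where $card(Q)\leq k$. Replacing the subtree at any non-root inner node with $a$ gives a covered instance, so there are at most $4k$ such nodes. The tree therefore has size at most $(1+4\alpha k)\|p\|$.

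We return to $\mathcal U^k$. Part (2) of the next lemma gives small tell-tale sets in the sense of Angluin [1].

**Lemma 11** *For every linear pattern $p$ there is a number $b\ge1$ such that the following hold.*

*(1) If $U(q)\not\subseteq U(p)$, then $U(q)-U(p)$ contains a tree of size at most $b\|q\|$.*

*(2) If $card(Q)\le k$ and $U(Q)\subset U(p)$, then $U(p)-U(Q)$ contains a tree of size at most $(4bk+1)(1+\alpha b)$.*

*Proof.* Call two trees equivalent if they are instances of the same subpatterns of $p$, and both or neither belong to $U(p)$. There are finitely many classes. Because $p$ is linear, replacing a subtree with an equivalent one preserves the class of the whole tree. Choose a representative of each class, and let $b$ be their greatest size.

(1) Some ground instance $q\theta$ is outside $U(p)$. Replace the value of each variable with its representative.

(2) Let $t$ be a smallest element of $U(p)-U(Q)$. No proper subtree of $t$ is in $U(p)$. Call a node $v$ *heavy* if $\|t/v\|>b$. For a heavy $v\ne\epsilon$, let $t_v$ be obtained by replacing $t/v$ with its representative. Then $t_v$ is in $U(p)$ and is smaller than $t$, so $t_v\in U(Q)$.

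The subtrees at the children of the root of $t_v$ are equivalent to those of $t$. They are therefore outside $U(p)$, and so outside $U(Q)$. Hence $t_v\in L(Q)$. By Lemma 10, $t$ has at most $4bk+1$ heavy nodes. If it has none, then $\|t\|\le b$. Otherwise every node that is not heavy lies in a subtree of size at most $b$ whose parent is heavy. The bound follows. ∎

**Theorem 12** *Suppose that $\Sigma$ contains a function of arity at least 2.*

*(1) For every linear pattern $p$ there is a number $C$ with the following property. Let $k\ge1$, $\ell\ge Ck$ and $S=U(p)_{\le\ell}$. Then every $P\in\mathcal{FC}(S,k,\ell)$ has $U(p)\subseteq U(P)$. The set $\mathcal{FC}(S,k,\ell)\cap\mathcal{MINL}(S,k)$ is non-empty, and each of its members has $U(P)=U(p)$.*

*(2) There is a linear pattern $p$ with the following property. Let $k\ge c_4$, and let $S\subseteq U(p)$ be finite and non-empty. Suppose that $S$ has at most $\exp_{k-c_4}(8)$ elements, or that all its elements have size at most $\exp_{k-c_4}(8)$. Then some $P\in\mathcal{MINL}(S,k)$ has $U(p)\not\subseteq U(P)$.*

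*Proof.* (1) Take $b$ from Lemma 11. Let $z=(4bk+1)(1+\alpha b)$ and $C=b(4b+1)(1+\alpha b)$, so that $\ell\ge bz$. The set $S$ is non-empty, by Lemma 11(2) with $Q=\emptyset$. The elements of $U(p)$ up to size $\ell$ are exactly those of $S$. Hence $\{p\}\in\mathcal{FC}(S,k,\ell)$, and every $P\in\mathcal{FC}(S,k,\ell)$ has $U(P)_{\le\ell}=S$.

Let $P'$ consist of the patterns of such a $P$ that have size at most $z$. By Lemma 11(1), $U(P')\subseteq U(p)$. A tree of $U(p)$ of size at most $z$ is covered by $P$, and only a pattern of $P'$ can cover it. By Lemma 11(2), $U(P')=U(p)$. Thus $U(p)\subseteq U(P)$, with equality if $P\in\mathcal{MINL}(S,k)$. Lemma 11(2) also shows that $\{p\}\in\mathcal{MINL}(S,k)$.

(2) Take the pattern of Theorem 8 for $n=8$. Then $S$ is not a characteristic set, so some $k$-cover $Q$ of $S$ has $U(p)\not\subseteq U(Q)$. Any cover remains a cover when the patterns whose languages miss $S$ are removed. Up to renaming of variables, only finitely many patterns have languages that meet $S$. Hence some $P\in\mathcal{MINL}(S,k)$ has $U(P)\subseteq U(Q)$, and this $P$ is as required. ∎

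## 6 Conclusions

When tree patterns may be matched at any node, and the alphabet has a function of arity at least 2, each additional pattern in a union adds one exponential to the worst-case size of characteristic sets, up to a constant in the height of the tower. The polynomial bounds of [12] therefore have no elementary extension to this class, or to logic programs with unit clauses and one fixed recursive clause. For a fixed linear target and complete samples, counting removes the tower.

We have made no attempt to keep the constant $c$ of Theorem 9 small. Also, Theorem 12(1) assumes that the sample is complete up to the counting size. The learner of [11, 12] instead lets the counting size grow with the length of the input. We do not know whether, for a fixed target in $\mathcal U^k$, examples of size elementary in $k$ suffice to make that learner's hypotheses include the target.

## References

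1. D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. D. Angluin. Inference of reversible languages. *J. of the ACM*, 29:741–765, 1982.
3. H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Nonmonotonic and Inductive Logic, Second Int. Workshop (1991)*, volume 659 of *LNAI*, pages 118–131. Springer-Verlag.
4. B. Blakeley, F. Blanchet-Sadri, J. Gunter, and N. Rampersad. On the complexity of deciding avoidability of sets of partial words. *Theoretical Computer Science*, 411:4263–4271, 2010.
5. I. I. Bogdanov and G. R. Chelnokov. The maximal length of the period of a word defined by $n$ restrictions (in Russian). arXiv:1305.0460, 2013.
6. H. Comon and F. Jacquemard. Ground reducibility is EXPTIME-complete. *Information and Computation*, 187(1):123–153, 2003.
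7. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Mathematical Society*, 35:85–90, 1960.
8. D. Kapur, P. Narendran, and H. Zhang. On sufficient-completeness and related properties of term rewriting systems. *Acta Informatica*, 24(4):395–415, 1987.
9. S. Kobayashi and T. Yokomori. Identifiability of subspaces and homomorphic images of zero-reversible languages. In *Proc. of ALT'97*, volume 1316 of *LNAI*, pages 48–61. Springer-Verlag, 1997.
10. G. Miklau and D. Suciu. Containment and equivalence for a fragment of XPath. *J. of the ACM*, 51(1):2–45, 2004.
11. Y. K. Ng and T. Shinohara. Inferring unions of the pattern languages by the most fitting covers. In *Proc. of ALT 2005*, volume 3734 of *LNAI*, pages 269–282. Springer-Verlag, 2005.
12. Y. K. Ng and T. Shinohara. Characteristic sets for inferring the unions of the tree pattern languages by the most fitting hypotheses. In *Proc. of ICGI 2006*, volume 4201 of *LNAI*. Springer-Verlag, 2006.
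13. D. A. Plaisted. Semantic confluence tests and completion methods. *Information and Control*, 65:182–215, 1985.
14. M. Sato. Inductive inference of formal languages. *Bulletin of Informatics and Cybernetics*, 27(1):85–106, 1995.
15. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
16. K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proc. of the Second Annual Workshop on Computational Learning Theory*, pages 328–333. Morgan Kaufmann, 1989.
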